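# How Sparse Can a Stable Algorithm Be? A Sharp No-free-lunch Theorem for Random Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how much sparsity an algorithm must give up in order to be *stable*. The task is to fit $n$ independent Gaussian labels to root mean square error $\varepsilon$, using few of $m\approx\gamma n$ Gaussian features, where $\gamma>1$. An algorithm is stable if deleting one sample changes its output by $o(1)$ in probability as $n\to\infty$. We determine the trade-off to leading order in two limits, each taken after $n\to\infty$. If $\gamma\to\infty$ and $\varepsilon=\gamma^{-t}$, the sparsest solution uses $\frac{t}{1+t}n$ features, while the best stable algorithm needs $(1-e^{-t})n$. If $\gamma$ is fixed and $\varepsilon\to0$, the sparsest solution saves a fraction $\Theta(1/\log(1/\varepsilon))$ of the $n$ features needed to interpolate, while the best stable algorithm saves only $\exp(-(1+o(1))\sqrt{2\log(1/\varepsilon)})$. A stagewise greedy method attains the stable limit. The impossibility result requires no symmetry, convexity or bound on running time. It extends to noisy linear models and to polynomial algorithms of degree $o(n)$ with bounded second moment.

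**Index Terms**—Stability, Sparsity, Greedy Selection, Overlap Gap Property

## 1 Introduction

Given a data matrix $A$ and labels $\mathbf b$, sparse approximation asks for a vector $\mathbf w$ with few nonzero entries that makes $\|\mathbf b-A\mathbf w\|_2$ small. The problem is NP-hard in the worst case [1]. In learning, one also wants the method to be *stable*, meaning that no single sample has much effect on the answer [2].

Xu, Caramanis and Mannor [3] showed that these goals conflict. Under natural axioms, an algorithm that discards duplicated features is not uniformly stable. Their proof builds one data set with two copies of every feature and exploits a tie between optimal solutions. They conclude that a designer must trade sparsity against stability. The argument does not say how large the trade-off is, whether it occurs on ordinary data, or whether an algorithm outside their axioms can avoid it.

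In this paper we answer these questions for Gaussian data, which have no duplicated features. Suppose there are $n$ samples and $\gamma n$ features, of which $\kappa n$ may be used. We show that the best error $\varepsilon$ attainable by *any* stable algorithm satisfies
$$\log\frac1\varepsilon\;\approx\;\int_0^\kappa\frac{1}{1-x}\,\log\frac{\gamma}{1-x}\,dx ,$$
whereas without stability
$$\log\frac1\varepsilon\;\approx\;\frac{\gamma\,H(\kappa/\gamma)}{1-\kappa}.$$
Here $H$ is the binary entropy. Both formulas have relative error tending to zero as $\gamma/(1-\kappa)\to\infty$, with $\kappa$ bounded away from $0$ and $\gamma$ from $1$. Between the two thresholds, sparse solutions exist and every stable algorithm fails to find them. The separation concerns highly accurate fits. We make no claim about estimators whose training error is comparable to the noise level.

Trade-offs between stability and minimax risk are studied in [4]. Our random model was analyzed by the replica method in [5], where greedy methods were also tested numerically. In the related problem of compression by sparse regression codes at fixed distortion, greedy encoding attains the optimal rate [6]. The algorithm we use is a variant of stagewise orthogonal matching pursuit [7].

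Our impossibility proof belongs to the family of *overlap gap* arguments [8], [9]. Such arguments have been applied to planted sparse regression [10], and they give sharp thresholds for Lipschitz algorithms in spin glasses [11]. We borrow two ideas from this literature. One is to extract a sequence of solutions, each a prescribed distance from its predecessors [12], [13]. The other is the positive correlation inequality of Huang and Sellke for reversible chains [14]. We add a count of nearby solutions at each scale of coefficient size, and an inequality that links the scales. These yield a sharp threshold without any assumption on the rate of stability.

Section 2 gives the definitions. Section 3 states the results and proves the impossibility theorem, which Section 4 extends to labels that carry a signal. Section 5 lists examples, and Section 6 concludes. The appendices treat the greedy algorithm and the unrestricted optimum.

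**Notations:** Capital letters denote matrices and boldface letters denote vectors. The $j^{th}$ column of $A$ is $\mathbf a_j$, and $A_S$ consists of the columns in $S$. We write $\mathbb R^S$ for the vectors supported in $S$. Unmarked norms are Euclidean or operator norms, and logarithms are natural. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2 Setup and Assumptions

A sample is a row of $A$ together with its label. The training set is $Z=(\mathbf b,A)$.

**Assumption 1:** The entries of $A\in\mathbb R^{n\times m}$ and $\mathbf b\in\mathbb R^n$ are independent standard Gaussians, and $m/n\to\gamma\in(1,\infty)$.

Under this assumption any $n$ features interpolate the labels, and no smaller set does. We ask how well fewer features can do.

**Definition 1:** Let $\kappa\in(0,1)$ and $\varepsilon>0$ be independent of $n$. A vector $\mathbf w$ is a *$(\kappa,\varepsilon)$-solution* if
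$$\|\mathbf w\|_0\le\kappa n,\qquad \|\mathbf b-A\mathbf w\|\le\varepsilon\sqrt n .$$

An algorithm $\mathbb L$ is a measurable map from a training set and an independent random seed to $\mathbb R^m$. When two runs are compared, they use the same seed. Let $Z^{\setminus i}$ be $Z$ with sample $i$ deleted.

**Definition 2:** An algorithm $\mathbb L$ is *stable* if, for every $\eta>0$,
$$\frac1n\sum_{i=1}^n\mathbb P\big(\|\mathbb L_Z-\mathbb L_{Z^{\setminus i}}\|>\eta\big)\to0 .$$

This requirement is weak. Under the absolute loss used in [3], two residuals $e,e'$ have losses differing by $\min(|e-e'|,|e+e'|)$. For a fresh sample, given its features, $|e+e'|\ge1$ with probability at least $1/2$. Hence the expected absolute difference between the losses of $\mathbf w$ and $\mathbf w'$ is at least a constant times $\min(1,\|\mathbf w-\mathbf w'\|)$. So every algorithm whose uniform stability or hypothesis stability [2] tends to zero, at any rate, is stable in our sense.

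Let $Z^i$ be $Z$ with sample $i$ replaced by an independent copy. By the triangle inequality, a stable algorithm satisfies
$$\frac1n\sum_{i=1}^n\mathbb P\big(\|\mathbb L_Z-\mathbb L_{Z^{i}}\|>\eta\big)\to0\qquad\text{for every }\eta>0. \tag{1}$$
The impossibility proof uses only (1).

Throughout, we write
$$k=\lfloor\kappa n\rfloor,\quad N=n-k,\quad \delta=1-\kappa,\quad \ell=\log\frac1\delta,\quad \lambda=\log\frac\gamma\delta ,$$
$$\Psi=\ell\log\gamma+\frac{\ell^2}2=\frac{\lambda^2-\log^2\gamma}{2},\qquad \Sigma=\gamma H(\kappa/\gamma).$$
Thus $\Psi$ is the integral in the introduction, and $\binom mk=e^{\Sigma n+o(n)}$.

We use four standard facts; see [15] for background.

- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
- A standard Gaussian $p\times q$ matrix has expected norm at most $\sqrt p+\sqrt q$.
- $\mathbb P(\chi^2_p\le xp)\le(ex)^{p/2}$.
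- (Sudakov) If the points of $\mathcal U$ are at mutual distance at least $1$ and $\mathbf g$ is standard Gaussian, then $\mathbb E\max_{\mathbf u\in\mathcal U}\mathbf g^\top\mathbf u\ge c\sqrt{\log|\mathcal U|}$ for an absolute $c>0$.

**Lemma 1:** For each $\kappa'<1$ there are $c,C>0$ such that, w.h.p., the matrix $(A,\mathbf b)$ has norm at most $C\sqrt n$, and every set of at most $\kappa'n$ of its columns has least singular value at least $c\sqrt n$.

*Proof:* The norm bound follows from the first two facts. For each set of columns, take a $(c/C)$-net of the unit sphere with at most $(3C/c)^{\kappa'n}$ points. A fixed unit vector has an image of norm at most $2c\sqrt n$ with probability at most $(4c)^n$. Finally, $2^{m+1}(3C/c)^{\kappa'n}(4c)^n\to0$ for small $c$. □

In particular, w.h.p. all $(\kappa,\varepsilon)$-solutions have norm at most a constant $R$.

## 3 The Main Theorem

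The first theorem locates the limit of stable algorithms.

**Theorem 1:** Let Assumption 1 hold.

(i) There is an absolute constant $\lambda_0$ such that, if $\lambda\ge\lambda_0$ and
$$\log(1/\varepsilon)\ge\Psi+7(1+\ell)\log\lambda ,$$
then every stable algorithm outputs a $(\kappa,\varepsilon)$-solution with probability tending to zero.

(ii) For each $\gamma_0>1$ there is $C$ such that, if $\gamma\ge\gamma_0$, $\lambda\ge C$ and
$$\log(1/\varepsilon)\le\Psi-C(1+\ell)\log\lambda ,$$
then a deterministic, polynomial-time, stable algorithm outputs a $(\kappa,\varepsilon)$-solution w.h.p.

Since $\Psi\ge\ell\lambda/2$, the two bounds agree up to a relative error $O(\log\lambda/\lambda)$ when $\kappa$ is bounded away from zero. The second theorem gives the benchmark without stability.

**Theorem 2:** Let Assumption 1 hold. Fix $\gamma_0>1$ and $\kappa_0,\alpha\in(0,1)$. Suppose that $\gamma\ge\gamma_0$, $\kappa\ge\kappa_0$, and $\lambda$ is large enough in terms of $\gamma_0,\kappa_0,\alpha$. Then w.h.p. a $(\kappa,\varepsilon)$-solution exists if $\log(1/\varepsilon)\le(1-\alpha)\Sigma/\delta$, and none exists if $\log(1/\varepsilon)\ge(1+\alpha)\Sigma/\delta$.

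Let $\kappa_{\rm opt}$ be the infimum of those $\kappa$ for which a $(\kappa,\varepsilon)$-solution exists w.h.p. Let $\kappa_{\rm stab}$ be the infimum of those for which a stable algorithm finds one w.h.p. Solving the bounds above for $\kappa$ gives the price of stability.

**Corollary 1:** Let Assumption 1 hold.

(a) If $t>0$ is fixed, $\varepsilon=\gamma^{-t}$ and $\gamma\to\infty$, then
$$\kappa_{\rm opt}\to\frac t{1+t},\qquad \kappa_{\rm stab}\to1-e^{-t}.$$

(b) If $\gamma>1$ is fixed and $U=\log(1/\varepsilon)\to\infty$, then
$$1-\kappa_{\rm opt}=\frac{\gamma H(1/\gamma)+o(1)}{U},\qquad 1-\kappa_{\rm stab}=e^{-\sqrt{2U}+O(\log U)}.$$

Theorem 1(ii) and Theorem 2 are proved in Appendices A and B. The rest of this section proves Theorem 1(i).

The idea is as follows. As samples are replaced, a stable algorithm must move through the solution set in small steps. A solution has more equations to satisfy than coefficients to adjust, so it can keep moving only by exchanging features. A small step can exchange only features with small coefficients. We show that an overly accurate solution has, at some scale, too few of these.

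It suffices to treat $\log(1/\varepsilon)=\Psi+7(1+\ell)\log\lambda$, which is at most $\lambda^2$ for large $\lambda$. Rescale by $X=A/\sqrt n$ and $\mathbf x=\sqrt n\,\mathbf w$, and call $\mathbf x$ a solution when $\mathbf w$ is one. Put
$$\tau=\varepsilon/\sqrt\delta,\qquad \sigma=\varepsilon\lambda/\delta^2 .$$
The *scales* are the numbers $s_i=\sigma e^i$ for integers $i_0\le i\le i_1$, where $i_0=\lceil5\log\lambda\rceil$ and $i_1=\lfloor\log(1/\sigma)\rfloor$. They do not depend on $n$.

For a $k$-sparse vector $\mathbf x$, define
$$D(t)=n-\#\{j:|x_j|>t\},\qquad I(s)=\int_\sigma^sD(t)\,\frac{dt}t .$$
The function $D$ is nondecreasing, with values in $[N,n]$. Also let
$$\Phi(u)=5u\log\lambda+\int_N^u\log\frac mt\,dt,\qquad N\le u\le n .$$

**Definition 3:** The vector $\mathbf x$ is *rigid at scale $s$* if $I(s)\ge\Phi(D(s))$.

Informally, $I(s)$ is the cost of satisfying the equations again after a move at scale $s$, and $\Phi(D(s))$ is the entropy gained by exchanging features.

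**Lemma 2:** For large $n$, every $k$-sparse vector is rigid at some scale.

*Proof:* Suppose not. Since $I(s_i)\ge iN\ge\Phi(N)$ and $\Phi$ is increasing, there are $J_i\in[N,D(s_i)]$ with $\Phi(J_i)=I(s_i)$. Moreover,
$$\Phi(J_{i+1})-\Phi(J_i)\ge D(s_i)\ge J_i .$$
Choose $J\in[J_i,J_{i+1}]$ with $\Phi(J)-\Phi(J_i)=J_i$. Then
$$\int_{J_i}^{J_{i+1}}\frac{\Phi'(u)+1}{u}\,du\ge\frac{J_i}J+\log\frac J{J_i}\ge1 .$$
Summing over $i$ gives
$$i_1-i_0\le\int_N^n\Big(\log\frac mu+5\log\lambda+1\Big)\frac{du}u=\Psi+(5\log\lambda+1)\ell+o(1).$$
On the other hand, $i_1-i_0\ge\log(1/\varepsilon)-2\ell-6\log\lambda-2$. For large $\lambda$ this contradicts the choice of $\varepsilon$. □

Next we count solutions. A net argument would lose a factor $C^n$, which is too much when $\delta$ is small. Instead we perturb each solution at random and compare densities.

Let $\mathbf x$ be a solution, and extend its support by a fixed rule to a set $S$ of size $k$. A *perturbation* of $\mathbf x$ is $\mathbf y=\mathbf x+\boldsymbol\zeta$, where $\boldsymbol\zeta\in\mathbb R^S$ is centered Gaussian with inverse covariance
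$$Q=\tau^{-2}(X_S^\top X_S+\delta^2I_k).$$
Let $q$ be the density of $\mathbf y$ on $\mathbb R^S$. Call $\mathbf y$ *typical* if it has $k$ nonzero entries and
$$|\boldsymbol\zeta^\top Q\boldsymbol\zeta-k|\le n^{2/3},\qquad |(\mathbf b-X\mathbf x)^\top X\boldsymbol\zeta|\le n^{2/3}.$$
The quadratic form is $\chi^2_k$, and the linear form has variance at most $\tau^2\varepsilon^2n$. So for large $n$, whatever the data, $\mathbf y$ is typical with probability at least $1/2$.

**Lemma 3:** For large $n$ there is an event $\mathcal D$, depending on $X$ and of probability at least $1-e^{-n^{5/4}}$, on which every typical perturbation of every solution satisfies
$$\|\boldsymbol\zeta\|\le\sigma\sqrt{\delta n}/\lambda,\qquad \|\mathbf b-X\mathbf y\|^2\le\tau^2n+o(n), \tag{2}$$
$$\log q(\mathbf y)\le-\frac k2\log(2\pi\tau^2)-n+\frac{\delta n(4+\ell)}2+o(n). \tag{3}$$

*Proof:* We have $\|\boldsymbol\zeta\|^2\le(\tau/\delta)^2\boldsymbol\zeta^\top Q\boldsymbol\zeta$ and $\|X\boldsymbol\zeta\|^2\le\tau^2\boldsymbol\zeta^\top Q\boldsymbol\zeta$. Together with $\varepsilon^2=\tau^2\delta$, these give (2).

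For fixed $S$, let $\Delta_S=\det(X_S^\top X_S+\delta^2I_k)$. A principal minor of $X_S^\top X_S$ of order $i$ has mean $n!/((n-i)!\,n^i)$. Therefore
$$\mathbb E\Delta_S=\frac{n!}{n^n}\sum_j\binom kj\delta^{2j}\frac{n^{N+j}}{(N+j)!}\le\frac{n!}{n^n}\,\frac{n^N}{N!}\sum_j\frac{(\delta n)^{2j}}{(j!)^2}\le\frac{n!}{n^n}\Big(\frac{en}N\Big)^Ne^{2\delta n}.$$
The gradient of $\log\Delta_S$ in $X_S$ has singular values at most $1/\delta$. Hence $\log\Delta_S$ is $(1/\delta)$-Lipschitz in $A$, and it exceeds its mean by $n^{2/3}$ with probability at most $e^{-\delta^2n^{4/3}/2}$. Let $\mathcal D$ be the event that this happens for no $S$. By Jensen's inequality, on $\mathcal D$,
$$\log\Delta_S\le-n+\delta n(3+\ell)+o(n).$$
Substituting into $q(\mathbf y)=(2\pi\tau^2)^{-k/2}\Delta_S^{1/2}e^{-\boldsymbol\zeta^\top Q\boldsymbol\zeta/2}$ gives (3). □

Let $\mu$ be the $m$-fold product of the measure on $\mathbb R$ that is Lebesgue measure plus a unit atom at $0$. Then $q$, extended by zero to vectors whose support is not $S$, is a density with respect to $\mu$. For a subspace $V\subset\mathbb R^m$, define
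$$\rho_V(\mathbf y)=\frac{\operatorname{dist}(\mathbf y,V)}{\sqrt n},\qquad \Gamma_V(\mathbf y;Z)=\Big(\frac{\rho_V(\mathbf y)}\tau\Big)^n\exp\Big(-\frac{\|\mathbf b-X\mathbf y\|^2}{2\tau^2}\Big).$$
Fix $V$ and $\mathbf y$, and condition on $\mathbf b$ and on the restriction of $X$ to $V$. Then $X\mathbf y$ is Gaussian with covariance $\rho_V(\mathbf y)^2I_n$. Bounding its density by its maximum gives
$$\mathbb E\big[\Gamma_V(\mathbf y;Z)\,\big|\,\mathbf b,\,X|_V\big]\le1. \tag{4}$$
The next lemma shows that a rigid solution near $V$ makes this weight exponentially large, even after paying for a description of the solution.

**Lemma 4:** Fix a scale $s$ and constants $M,R$, and let $\rho=s/(16\sqrt\lambda)$. To each subspace $V$ of dimension at most $M$ one can assign a function $\pi_V\ge0$, not depending on the data, with $\int\pi_V\,d\mu\le1$ and the following property for large $n$.

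Suppose $\mathcal D$ holds, $\mathbf x$ is a solution that is rigid at $s$, and $\|\mathbf x\|\le R\sqrt n$. Then every typical perturbation $\mathbf y$ with $\rho_V(\mathbf y)\in[3\rho/4,\,3\rho/2]$ satisfies
$$\pi_V(\mathbf y)\,\Gamma_V(\mathbf y;Z)\ge e^{\delta n}q(\mathbf y).$$

*Proof:* Choose an orthonormal basis of $V$ by a fixed measurable rule. Consider all triples $(\mathbf p,\omega,u)$ in which

- $\mathbf p\in V$ has integer coordinates in this basis and norm at most $n$,
- $\omega\in[\rho/2,2\rho]$ is a multiple of $1/n$,
- $u\in[N,n]$ is an integer.

There are $n^{O(M)}$ triples. Note that $s/8\le4\sqrt\lambda\,\omega\le s/2$.

Given a triple, put $h=u/m$. Let $\beta_j(0)=e^{-p_j^2/(2\omega^2)}$, and for $t\ne0$ let $\beta_j(t)$ be the $\mathcal N(p_j,\omega^2)$ density. Define
$$\pi_j(t)=\begin{cases}\dfrac{h}{4\lambda^2\max(|t|,\sigma)}&\text{if }0<|t|\le4\sqrt\lambda\,\omega,\\[2mm] \beta_j(t)&\text{otherwise.}\end{cases}$$
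The first part has mass at most $h$, because $s\le1$ and $\log(1/\sigma)\le\lambda^2$. For the second part, if $|p_j|\ge2\sqrt\lambda\,\omega$ the atom has mass at most $e^{-2\lambda}$, and otherwise the continuous part has mass at most $2e^{-2\lambda}$. So the second part has mass at most $1+2e^{-2\lambda}\le1+h$.

Thus $e^{-2u}\prod_j\pi_j(y_j)$ has $\mu$-integral at most one. Let $\pi_V$ be the average of these functions over all triples.

For the given $\mathbf y$, take $\mathbf p$ nearest to $\mathbf y$, $\omega$ nearest to $\rho_V(\mathbf y)$, and $u=D(s)$. Then $\|\mathbf y-\mathbf p\|^2/\omega^2=n+o(n)$, so
$$\sum_j\log\beta_j(y_j)=-\frac k2\log\big(2\pi\rho_V(\mathbf y)^2\big)-\frac n2+o(n). \tag{5}$$

We now compare $\pi_j$ with $\beta_j$. The set $S_0=\{j\in S:|x_j|\le s\}$ has $u-N$ elements. Put
$$g_j=\log\frac{s}{\max(|x_j|,\sigma)}-\log\frac1h-3\log\lambda\qquad(j\in S_0),$$
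and $g_j=0$ otherwise. We claim that $\log(\pi_j(y_j)/\beta_j(y_j))\ge g_j$ whenever $|\zeta_j|\le\sigma$. There are three cases.

- If $j\notin S_0$, then $y_j=0$ or $|y_j|>s/2$, and the ratio is $1$.
- If $j\in S_0$ and $|y_j|>4\sqrt\lambda\,\omega$, the ratio is again $1$. Here $\max(|x_j|,\sigma)\ge s/16$, so $g_j\le0$.
- If $j\in S_0$ and $|y_j|\le4\sqrt\lambda\,\omega$, use $\beta_j(y_j)\le1/\omega$ and $\omega\ge s/(32\sqrt\lambda)$. The ratio is at least $hs/(256\lambda^{5/2}\max(|x_j|,\sigma))$, which is at least $e^{g_j}$ for large $\lambda$.

By (2), at most $\delta n/\lambda^2$ indices have $|\zeta_j|>\sigma$. For each of them the log-ratio is at least $-2\lambda$, while $g_j\le\lambda^2$. Hence
$$\sum_j\log\frac{\pi_j(y_j)}{\beta_j(y_j)}\ge\sum_jg_j-2\delta n. \tag{6}$$

Combine (2), (3), (5) and (6). The two terms $-n/2$, from $\Gamma_V$ and from (5), cancel against the term $-n$ in (3). We obtain
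$$\log\frac{\pi_V\Gamma_V}{q}\ge N\log\frac{\rho_V(\mathbf y)}\tau+\sum_jg_j-2u-\frac{\delta n(8+\ell)}2-o(n).$$
For large $\lambda$ we have $\rho_V(\mathbf y)/\tau\ge(s/\sigma)\delta^{-3/2}$. Also $\delta n\le N\le u$, and
$$N\log\frac s\sigma+\sum_{j\in S_0}\log\frac s{\max(|x_j|,\sigma)}=I(s).$$
It follows that
$$\log\frac{\pi_V\Gamma_V}{q}\ge I(s)-(u-N)\log\frac mu-3u\log\lambda-6u-o(n).$$
Rigidity gives $I(s)\ge5u\log\lambda+(u-N)\log(m/u)$. So the right side is at least $u(2\log\lambda-6)-o(n)\ge\delta n$. □

*Proof of Theorem 1(i):* Suppose a stable algorithm finds a solution with probability bounded away from zero along a subsequence. By Lemmas 1 and 2, there are $R$, $p>0$ and one scale $s$ such that, along a further subsequence, the following event has probability at least $p$: the rescaled output is a solution, has norm at most $R\sqrt n$, and is rigid at $s$. Call this event *success*. Let $\rho=s/(16\sqrt\lambda)$, so that
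$$\sigma\le\rho\le1/(16\sqrt\lambda).$$

Let $\pi_*$ be the $\mu$-density of a vector with independent entries, each equally likely to be zero or standard Gaussian. By Lemma 3 there is $C_0$ such that, on $\mathcal D$, every typical perturbation of a successful output satisfies
$$\pi_*(\mathbf y)\ge e^{-C_0n}q(\mathbf y). \tag{7}$$
Fix an even $M$ with $(M-1)\delta\ge C_0+2$. Let $K$ be a large integer, chosen below, and put $T_0=\lceil2n/K\rceil$ and $T=MT_0$.

*Step 1: a path of successful runs.* Form a stationary Markov chain $Z(0),\dots,Z(T)$. Each transition draws $K$ independent uniform indices and resamples those samples. Run the algorithm along the chain with one seed, and let $\mathbf x(t)$ be the rescaled outputs. Call a transition *good* if both of its ends succeed and $\|\mathbf x(t+1)-\mathbf x(t)\|\le\rho\sqrt n/4$.

The transition operator is an average of conditional expectations. By Jensen's inequality, both ends succeed with probability at least $p^2$. Applying (1) $K$ times, a transition is good with probability at least $p^2/2$ for large $n$.

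We now use the correlation argument of [14]. For a fixed seed, the transition operator restricted to good transitions is a self-adjoint operator $P$. Since $T$ is even, the spectral theorem gives $\langle1,P^T1\rangle\ge\langle1,P1\rangle^T$. Averaging over the seed and using Jensen's inequality,
$$\mathbb P(\text{all transitions are good})\ge(p^2/2)^T. \tag{8}$$

*Step 2: the path leaves every small subspace.* Let $t\le T-T_0$ be a stopping time, and let $V$ be a subspace of dimension at most $M$ that is known at time $t$. We claim that, except with probability $e^{-c_0n}$, every solution $\mathbf x$ for $Z(t+T_0)$ has $\rho_V(\mathbf x)\ge\rho$. Here $c_0\in(0,1)$ is absolute.

Except with probability $2^n2^{-KT_0}\le2^{-n}$, at least $n/2$ samples are resampled in these $T_0$ transitions. Let $(\mathbf b',X')$ consist of $\lceil n/2\rceil$ of them. They are independent of $V$. Except with exponentially small probability,
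$$\operatorname{dist}(\mathbf b',X'V)\ge\sqrt n/2,$$
and
$$\|X'\mathbf v\|\le3\sqrt\lambda\,\|\mathbf v\|\qquad\text{for all }|S|=k\text{ and }\mathbf v\in\mathbb R^S+V .$$
The first bound is a $\chi^2$ tail estimate. The second fails for a given $S$ with probability at most $e^{-2\lambda n}$, and there are at most $e^{(1+\lambda)n}$ sets $S$.

Since $\varepsilon\le1/4$, a solution satisfies $\|X'(\mathbf x-\mathbf p)\|\ge\sqrt n/4$ for all $\mathbf p\in V$. Hence $\rho_V(\mathbf x)\ge1/(12\sqrt\lambda)\ge\rho$, as claimed.

*Step 3: a sequence of solutions.* Start with $t_1=0$. Given $t_r$, draw a perturbation $\mathbf y_r$ of $\mathbf x(t_r)$ using fresh randomness, and put $V_r=\operatorname{span}(\mathbf y_1,\dots,\mathbf y_r)$. If $r<M$, let $t_{r+1}$ be the first time in $(t_r,t_r+T_0]$ at which $\rho_{V_r}(\mathbf x(t))\ge\rho$. Abort if the run at $t_r$ does not succeed, if $\mathbf y_r$ is not typical, or if there is no such time.

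Let $\mathcal G$ be the event that all transitions are good, $\mathcal D$ holds at all times, and the procedure does not abort. By (8), Step 2 and Lemma 3,
$$\mathbb P(\mathcal G)\ge2^{-M}(p^2/2)^T-Me^{-c_0n}-(T+1)e^{-n^{5/4}}.$$
Choose $K$ so that $(p^2/2)^T\ge e^{-c_0n/2}$ for large $n$. Then, for large $n$,
$$\mathbb P(\mathcal G)\ge e^{-n}. \tag{9}$$

On $\mathcal G$, each perturbation moves the point by at most $\rho\sqrt n/4$, by (2), and so does each transition. Hence $\rho_{V_r}(\mathbf x(t_{r+1}))\in[\rho,5\rho/4]$ and $\rho_{V_r}(\mathbf y_{r+1})\in[3\rho/4,3\rho/2]$. Lemma 4 therefore applies to each of $\mathbf y_2,\dots,\mathbf y_M$.

*Step 4: such a sequence is too unlikely.* For an arbitrary deterministic list $\mathfrak t=(t_r,\mathbf y_r)_{r\le M}$, with $V_r$ defined as above, put
$$F(\mathfrak t)=\pi_*(\mathbf y_1)\prod_{r=2}^M\pi_{V_{r-1}}(\mathbf y_r)\,\Gamma_{V_{r-1}}(\mathbf y_r;Z(t_r)).$$
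Condition on the resampled indices, on all labels, and on the restrictions of all the matrices $X(t)$ to $V_{r-1}$. This determines the factors with index below $r$. It leaves $X(t_r)$ Gaussian on $V_{r-1}^\perp$, so (4) still holds for the $r^{th}$ factor.

Taking these conditional expectations for $r=M,\dots,2$ shows that the product of the $\Gamma$ factors has mean at most one. Now sum over the times and integrate over $\mathbf y_M,\dots,\mathbf y_1$ with respect to $\mu$:
$$\mathbb E\int F(\mathfrak t)\,d\mathfrak t\le(T+1)^M .$$

Given the chain and the seed, the list produced in Step 3 has density $\prod_rq_r(\mathbf y_r)$, where $q_r$ is the density of the $r^{th}$ perturbation. On $\mathcal G$, Lemma 4 and (7) bound this density by $e^{-2n}F(\mathfrak t)$. Therefore
$$\mathbb P(\mathcal G)\le(T+1)^Me^{-2n},$$
which contradicts (9). □

## 4 Generalization to Labels with Signal

So far the labels have been independent of the features, and the output has had to be exactly sparse. The impossibility result needs neither condition.

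**Assumption 2:** The matrix $A$ is as in Assumption 1, with rows $\mathbf v_i^\top$. The labels are
$$b_i=f(\Theta^\top\mathbf v_i)+\xi_i ,$$
where the $\xi_i$ are independent standard Gaussians, independent of $A$. The deterministic matrix $\Theta$ and the function $f$ may depend on $n$. The number of columns of $\Theta$ and the moment $\mathbb Ef(\Theta^\top\mathbf v_1)^2$ are bounded.

This includes every linear model with bounded signal-to-noise ratio, whether or not its coefficients are sparse.

**Theorem 3:** Let Assumption 2 hold, and let $\kappa,\gamma,\varepsilon$ satisfy the conditions of Theorem 1(i). There is $\eta>0$, depending only on $\kappa$ and $\gamma$, with the following property. For every algorithm satisfying (1), the probability that its output is within distance $\eta$ of a $(\kappa,\varepsilon)$-solution tends to zero.

*Proof:* We make three changes to the proof of Theorem 1(i).

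First, take $\eta=\sigma/16$. When the output is within $\eta$ of a solution, let $\mathbf x$ be $\sqrt n$ times a measurably chosen nearest solution. Since $\|\mathbf b\|=O_{\mathbb P}(\sqrt n)$, Lemma 1 applied to $A$ again supplies $R$ and $p$. If two runs succeed and their outputs differ by at most $\sigma/8$, their vectors $\mathbf x$ differ by at most $\rho\sqrt n/4$. So Step 1 holds.

Second, add the columns of $\Theta$ to every $V_r$. The dimensions remain bounded, so Lemma 4 applies. The labels are functions of the noise and of the restrictions $X(t)|_{V_r}$. Hence (4) and Step 4 hold.

Third, in Step 2 the variable $\operatorname{dist}(\mathbf b',X'V)^2$ is noncentral $\chi^2$ given $X'$. It stochastically dominates the central one, so the same lower bound holds. □

## 5 Discussion

We list algorithms on each side of the threshold.

### 5.1 Stable algorithms

The following algorithms satisfy (1), so none can pass the threshold of Theorem 1(i).

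**Example 1 (Elastic net):** Minimize $\|\mathbf b-A\mathbf w\|^2+cm\|\mathbf w\|^2+r(\mathbf w)$, where $c>0$ is fixed and $r$ is convex and minimized at $\mathbf 0$. Let $\mathbf w'$ be the minimizer without sample $i$. Comparison with $\mathbf 0$ gives $\|\mathbf w'\|=O_{\mathbb P}(1)$. Strong convexity then gives
$$\|\mathbf w-\mathbf w'\|\le\frac{|b_i-\mathbf v_i^\top\mathbf w'|\,\|\mathbf v_i\|}{cm}=O_{\mathbb P}(n^{-1/2}).$$

**Example 2 (Stagewise greedy selection):** The algorithm of Appendix A runs a number of rounds that does not grow with $n$. In each round it adds the features of a fresh group that correlate strongly with the residual, and then refits. By Theorem 1, it is optimal to leading order among all stable algorithms, including those that take exponential time.

**Example 3 (Low-degree polynomials):** Suppose each entry of $\mathbb L_Z$ is a polynomial of degree at most $d_n=o(n)$ in the data, and $\mathbb E\|\mathbb L_Z\|^2=O(1)$. Each monomial involves at most $d_n$ samples. The Efron–Stein decomposition therefore gives
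$$\sum_i\mathbb E\|\mathbb L_Z-\mathbb L_{Z^i}\|^2\le2d_n\,\mathbb E\|\mathbb L_Z\|^2 ,$$
and (1) follows. By Theorem 3, beyond the threshold such a polynomial comes within $\eta$ of a solution with vanishing probability. This is strong low-degree hardness in the sense of [14]. It is evidence, though not a proof, that the threshold also limits efficient algorithms.

### 5.2 Sparse algorithms

Under Assumption 1, the following algorithms are not stable.

**Example 4 (Best subset selection):** Minimize $\|\mathbf b-A\mathbf w\|$ subject to $\|\mathbf w\|_0\le\kappa n$. By Theorems 1 and 2, this algorithm is unstable for each fixed $\kappa$ once $\gamma$ is large. It is also unstable for each fixed $\gamma>1$ once $\kappa$ is close to $1$.

**Example 5 (Approximate $\ell_0$ minimization):** Take $\varepsilon=\gamma^{-2}$ with $\gamma$ large. The sparsest solution has about $0.667n$ nonzero entries, while a stable algorithm needs about $0.865n$. Hence every algorithm that w.h.p. meets this error with at most $1.29$ times the minimum number of features is unstable. No rule for breaking ties and no randomization can repair this.

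## 6 Conclusion

For accurate fitting of Gaussian linear systems, we have determined the price of stability to leading order. The price is paid on typical data, by every algorithm, and under a weak notion of stability. Its cause is that a stable algorithm must keep enough small coefficients at every scale, and these use up its budget of features.

Three questions remain open: the exact threshold at fixed $\kappa$ and $\gamma$, the extension to non-Gaussian designs, and whether an efficient unstable algorithm can pass the threshold $\Psi$.

## Appendix A: Proof of Theorem 1(ii)

In this appendix $C$ depends only on $\gamma_0$. Constants in $O_{\mathbb P}(\cdot)$ may depend on $\kappa$ and $\gamma$.

*The algorithm.* Put
$$\nu_0=\min(1,\gamma/\lambda^4),\qquad \nu_i=\nu_0(1-\lambda^{-2})^i .$$
For large $\lambda$ we have $\nu_0>\delta$. Let $J$ be the largest index with $\nu_J>\delta$, so that $J\le\ell\lambda^2\le\lambda^3$.

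Let $S_0$ consist of the first $\lfloor(1-\nu_0)m/\gamma\rfloor$ features. From the others, form disjoint groups $G_1,\dots,G_J$ of size $\lfloor c_1m/\lambda^3\rfloor$, where $c_1=1-1/\gamma_0$. For a standard Gaussian $g$, define $\theta_i$ by
$$\mathbb P(|g|\ge\theta_i)=\frac{\lambda\nu_{i-1}}{c_1\gamma}.$$
The right side lies between $e^{-\lambda}$ and $1/(c_1\lambda^3)$. Gaussian tail bounds give
$$2\log(\gamma/\nu_{i-1})-C\log\lambda\le\theta_i^2\le2\lambda. \tag{10}$$

Let $\mathbf w_i$ and $\mathbf r_i$ be the least squares coefficients and residual on $S_i$. Round $i$ sets
$$T_i=\{j\in G_i:|\mathbf a_j^\top\mathbf r_{i-1}|\ge\theta_i\|\mathbf r_{i-1}\|\},\qquad S_i=S_{i-1}\cup T_i .$$
The output is $\mathbf w_J$.

*Sparsity.* Given the earlier rounds, the scores $\mathbf a_j^\top\mathbf r_{i-1}/\|\mathbf r_{i-1}\|$ for $j\in G_i$ are independent standard Gaussians. So $|T_i|=(\nu_{i-1}-\nu_i)n+o_{\mathbb P}(n)$, and $|S_J|\le\kappa n$ w.h.p.

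*Accuracy.* Let $\mathbf z$ be the vector of selected scores in round $i$. Choose an orthonormal basis of the orthogonal complement of the columns of $A_{S_{i-1}}$, with first vector along $\mathbf r_{i-1}$. In this basis, the projection of $A_{T_i}$ has first row $\mathbf z^\top$. Its remaining rows form a standard Gaussian matrix $B$ independent of $\mathbf z$.

The new coefficients $\mathbf u$ minimize $(\|\mathbf r_{i-1}\|-\mathbf z^\top\mathbf u)^2+\|B\mathbf u\|^2$. With $W=\mathbf z^\top(B^\top B)^{-1}\mathbf z$, this gives
$$\mathbf u=\frac{\|\mathbf r_{i-1}\|}{1+W}(B^\top B)^{-1}\mathbf z,\qquad \|\mathbf r_i\|^2=\frac{\|\mathbf r_{i-1}\|^2}{1+W}. \tag{11}$$
By Cauchy–Schwarz,
$$W\ge\frac{\|\mathbf z\|^4}{\|B\mathbf z\|^2}\ge\frac{\theta_i^2}{\lambda^2}-o_{\mathbb P}(1).$$
Using (10) and $\log(1+x)\ge x-x^2/2$, we find that w.h.p.
$$\log\frac{\|\mathbf r_0\|}{\|\mathbf r_J\|}\ge\sum_{i=1}^J\frac{\log(\gamma/\nu_{i-1})-C\log\lambda}{\lambda^2}\ge\frac{\lambda^2-\log^2(\gamma/\nu_0)}2-C(1+\ell)\log\lambda .$$
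The last step compares a Riemann sum of mesh $-\log(1-\lambda^{-2})$ with its integral. Finally, $\log^2(\gamma/\nu_0)-\log^2\gamma\le8\ell\log\lambda$, and $\|\mathbf r_0\|\le2\sqrt n$ w.h.p. This gives the stated accuracy.

*Stability.* We first show by induction that
$$\|\mathbf w_i\|_4^4=O_{\mathbb P}(1/n). \tag{12}$$
This bound holds for any centered Gaussian vector in $O(n)$ dimensions whose covariance has norm $O(1/n)$. By Lemma 1 it therefore holds for $\mathbf w_0$.

In round $i$, the old coefficients change by $-A_{S_{i-1}}^{+}A_{T_i}\mathbf u$, where $+$ denotes the pseudoinverse. The projection of $A_{T_i}$ onto the old columns is independent of $\mathbf z$ and $B$. So this change is conditionally Gaussian with covariance $\|\mathbf u\|^2(A_{S_{i-1}}^\top A_{S_{i-1}})^{-1}$. By Lemma 1, $\|\mathbf u\|=O_{\mathbb P}(1)$ and this covariance has norm $O_{\mathbb P}(1/n)$.

By (11), given $\mathbf z$, the law of $\mathbf u$ is invariant under rotations fixing $\mathbf z$. Thus $\mathbf u$ is a combination, with coefficients $O_{\mathbb P}(1)$, of $\mathbf z/\|\mathbf z\|$ and a uniform unit vector in $\mathbf z^\perp$. Both satisfy the bound in (12). The triangle inequality in $\ell_4$ completes the induction.

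Now delete a sample $(b,\mathbf v)$, and mark the resulting run by primes. The bound (12) holds for that run too. We show by induction that $|S_i\triangle S_i'|=o_{\mathbb P}(n)$ and $\|\mathbf w_i-\mathbf w_i'\|=o_{\mathbb P}(1)$. We have $S_0=S_0'$.

Suppose the claim on supports holds at round $i$. Put $E=S_i\cap S_i'$ and $\mathbf d=\mathbf w_i-\mathbf w_i'$. By (12) and Cauchy–Schwarz, $\|\mathbf d_{E^c}\|=o_{\mathbb P}(1)$. Subtracting the two sets of normal equations on $E$ gives
$$A_E^\top A_E\,\mathbf d_E=(b-\mathbf v^\top\mathbf w_i')\,\mathbf v_E-A_E^\top A_{E^c}\,\mathbf d_{E^c}.$$
The first term on the right has norm $O_{\mathbb P}(\sqrt n)$, since $\mathbf w_i'$ is independent of $(b,\mathbf v)$. The second has norm $o_{\mathbb P}(n)$. Lemma 1 gives $\|\mathbf d\|=o_{\mathbb P}(1)$.

Pad $\mathbf r_i'$ with a zero at the deleted sample. The two residuals then differ by $o_{\mathbb P}(\sqrt n)$, and by Lemma 1 they have norm of order $\sqrt n$. So the score vectors in round $i+1$ differ by $o_{\mathbb P}(\sqrt n)$.

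For any $\eta>0$, only $o_{\mathbb P}(n)$ scores therefore move by more than $\eta$. At most $2\eta m+o_{\mathbb P}(n)$ scores lie within $\eta$ of $\pm\theta_{i+1}$. Hence $|S_{i+1}\triangle S_{i+1}'|=o_{\mathbb P}(n)$. Since $J$ does not depend on $n$ and the samples are exchangeable, the algorithm is stable. □

## Appendix B: Proof of Theorem 2

We have $\Sigma\ge\kappa\log(\gamma/\kappa)\ge\kappa_0\log\gamma$. Hence $\Sigma/(\delta(1+\ell))\to\infty$ as $\lambda\to\infty$, uniformly over the allowed parameters.

*Nonexistence.* For a fixed support of size $k$, the least squared residual is $\chi^2_N$. A solution therefore exists with probability at most $\binom mk(e\varepsilon^2n/N)^{N/2}$. This tends to zero when $\log(1/\varepsilon)>\Sigma/\delta+(1+\ell)/2$.

*Existence.* We first find many well-separated sparse vectors that nearly solve a homogeneous system, and then rescale one of them.

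Choose $a>0$ small. Call a unit vector supported on $k$ coordinates *flat* if

- any at most $ak$ of these coordinates carry squared norm at most $\kappa_0/2$, and
- any at most $(1-a)k$ of them carry squared norm at most $1-2a_1$.

For small $a$ and a suitable $a_1=a_1(a)>0$, a uniform unit vector in $\mathbb R^k$ is flat w.h.p., by the law of large numbers. Take $a$ so small that also
$$a_2:=2a\Big(1+\frac{\log(e/a)}{\log\gamma_0}\Big)\le\frac\alpha3 .$$
Define $\varepsilon_1$ by $\log(1/\varepsilon_1)=(1-2a_2)\Sigma/\delta$. Below, $c,c'>0$ depend only on $\gamma_0,\kappa_0,\alpha$.

Let $G$ be a standard Gaussian $n\times m$ matrix. Let $\mathbf u$ be a uniform unit vector on a uniform support $S$ of size $k$, and put
$$Y=\mathbb E_{\mathbf u}\Big[\mathbf 1_{\{\mathbf u\text{ flat}\}}\,e^{-\|G\mathbf u\|^2/(2\varepsilon_1^2)}\Big],\qquad y_0=(1+\varepsilon_1^{-2})^{-n/2}.$$
Then $\mathbb EY=(1-o(1))y_0$. For two unit vectors with inner product $q$, the product of their exponential weights has mean
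$$y_0^2(1-\vartheta q^2)^{-n/2},\qquad \vartheta=(1+\varepsilon_1^2)^{-2}.$$

To bound $\mathbb EY^2$, take an independent copy $(\mathbf u',S')$ and drop its flatness constraint. Given $\mathbf u$ and $S'$, we have $q=t\sqrt x$, where $x=\|\mathbf u_{S'}\|^2$ and $t$ has density $O(\sqrt k)(1-t^2)^{(k-3)/2}$. The inequalities $1-\vartheta xt^2\ge(1-t^2)^x$ and $1-\vartheta xt^2\ge\max(1-t^2,1-\vartheta x)$ give
$$\frac{(1-t^2)^{(k-3)/2}}{(1-\vartheta xt^2)^{n/2}}\le\min\Big\{(1-t^2)^{(k-3-xn)/2},\ (1-\vartheta x)^{-(N+3)/2}\Big\}. \tag{13}$$
Let $j=|S\cap S'|$. We split the contributions to $\mathbb EY^2/y_0^2$ into three cases.

1. Suppose $j\le ak$, or else $j\le(1-a)k$ and $\delta\le a_1$. Flatness gives $x\le\kappa-\min(\kappa_0/2,a_1)$. By the first bound in (13), the contribution is $O(\sqrt n)$, and the part with $|q|>1/2$ is at most $e^{-cn}$.

2. Suppose $ak<j\le(1-a)k$ and $\delta>a_1$. Then $\gamma\ge a_1e^\lambda$, and this case has probability at most $2^k\gamma^{-ak}$. The second bound in (13) is at most $(2a_1)^{-(N+3)/2}$. For large $\lambda$, the contribution is at most $e^{-n}$.

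3. Suppose $j>(1-a)k$. This case has probability at most
$$\Big(\frac{em}{ak}\Big)^{2ak}\Big/\binom mk\le e^{-(1-a_2)\Sigma n+o(n)}.$$
Since $1-\vartheta\ge\varepsilon_1^2$, the second bound in (13) is at most $e^{(1-2a_2)\Sigma n+o(n)}$. The contribution is at most $e^{-cn}$.

Thus $\mathbb EY^2=O(\sqrt n)\,y_0^2$, and pairs with $|q|>1/2$ contribute at most $e^{-cn}y_0^2$. By a $\chi^2$ tail bound, vectors with $\|G\mathbf u\|>2\varepsilon_1\sqrt n$ contribute at most $e^{-cn}y_0$ to $\mathbb EY$.

Normalize the integrand of $Y$ to a probability measure on $\mathbf u$. By the Paley–Zygmund and Markov inequalities, the following holds with probability at least $1/n$ over $G$. A draw from this measure has $\|G\mathbf u\|>2\varepsilon_1\sqrt n$ with probability at most $e^{-cn/2}$, and two independent draws have $|q|>1/2$ with probability at most $e^{-cn/2}$.

On this event, taking $\lfloor e^{cn/5}\rfloor$ draws shows that there is a set $\mathcal U$ of that many $k$-sparse unit vectors, at mutual distance at least $1$, all with $\|G\mathbf u\|\le2\varepsilon_1\sqrt n$.

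Return to $(\mathbf b,A)$. By rotation invariance, we may assume that $\mathbf b$ lies along the first coordinate axis. Let $\mathbf v^\top$ be the first row of $A$, and let $G$ consist of the other rows and one extra independent row. Then $\mathbf v$ is independent of $\mathcal U$. By Sudakov's inequality and Gaussian concentration, w.h.p. some $\mathbf u\in\mathcal U$ has $\mathbf v^\top\mathbf u\ge c'\sqrt n$.

The vector $\mathbf w=\|\mathbf b\|\,\mathbf u/(\mathbf v^\top\mathbf u)$ fits the first equation exactly. With $R=2/c'$, it satisfies $\|\mathbf w\|\le R$ and $\|\mathbf b-A\mathbf w\|\le2R\varepsilon_1\sqrt n$. So with probability at least $1/(2n)$,
$$\min_{\|\mathbf w\|_0\le k,\ \|\mathbf w\|\le R}\|\mathbf b-A\mathbf w\|\le2R\varepsilon_1\sqrt n .$$
The left side is a $(1+R)$-Lipschitz function of $(\mathbf b,A)$. By Gaussian concentration, it is at most $3R\varepsilon_1\sqrt n$ w.h.p. Finally, $\log(3R)\le a_2\Sigma/\delta$ for large $\lambda$, so
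$$\log\frac1{3R\varepsilon_1}\ge(1-\alpha)\frac\Sigma\delta .$$
□
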